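# Stacked GPI: Provable Dimension-Free Knowledge Transfer using Successor Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many source tasks an agent must solve before it can act near-optimally, with no further training, on a new reward in the same environment. Existing guarantees for successor features (SFs) with generalized policy improvement (GPI) depend on the distance to the nearest source task. They can therefore require exponentially many tasks in the feature dimension $d$. We show that this cost is real for GPI, and that it disappears when the maximum in GPI is replaced by a fitted aggregator. For Gaussian task distributions, at a fixed discount factor, action count and small accuracy, GPI can need $e^{\Omega(d)}$ source tasks, and the best rule based on source Q-values needs $\Theta(d)$. Our rule needs a number **independent of $d$ and of the state space**, in every Markov decision process. This number is polynomial in the inverse accuracy, with an exponent that is optimal up to a constant factor. Under bounded transition densities it is polynomial in all parameters. We also determine the exact exponent for the number of policies that must be evaluated on the new task. The upper bounds allow inexact and sequentially trained SFs, such as those of SF-DQN.

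## 1. Introduction

Many reinforcement learning (RL) problems come in families that share their dynamics and differ in a reward $r_w=\phi^\top w$, with $w\in\mathbb R^d$. The successor feature of a policy gives its value on every task of the family through one inner product (Dayan, 1993; Barreto et al., 2017). GPI turns this into a transfer method. It evaluates the stored policies on the new task and acts greedily with respect to the largest value.

Zhang et al. (2024) analyzed this scheme when the SFs are deep networks (SF-DQN). Their transfer bound, like that of Barreto et al. (2017), is a training error plus a multiple of $\min_i|w-w_i|$, where $w_1,\dots,w_n$ are the source tasks. They obtain a similar bound for deep Q-networks (DQNs), with the distance term larger by a factor $1/\gamma$.

These bounds leave two questions open. First, for generic tasks the nearest source is far away unless $n$ is exponential in $d$, so it is unclear whether a moderate amount of pretraining can suffice. Second, comparing two upper bounds does not show that SFs carry more transferable knowledge than Q-functions.

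**Focus of this paper.** We treat the solver of each source task as a black box and study the number of tasks it must solve. We prove upper and lower bounds on this number for GPI, for rules that use Q-values, and for rules that use SFs.

**Contributions.**

**(C1) A dimension-free guarantee for zero-shot transfer.** We introduce *stacked GPI*, which feeds the same numbers that GPI maximizes into an aggregator fitted on other source tasks. For Gaussian tasks with any mean and covariance, it is near-optimal after a number of source tasks that does not depend on $d$ or on the state space. No assumption on the dynamics is needed.

**(C2) Separations from GPI and from DQN transfer.** GPI can need $e^{\Omega(d)}$ policies, even if they are chosen with full knowledge of the environment. Rules that read source Q-values at the visited states need $\Omega(d)$ tasks, and $O(d)$ suffice. The advantage of SFs is thus a factor of order $d$ in the number of tasks, and GPI does not realize it.

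**(C3) The dependence on the accuracy.** With $A$ actions and the policies of $m$ random source tasks, the best aggregator has worst-case loss $\tilde\Theta(m^{-1/p})$, where $p=\max\{2,\log A/\log(1/\gamma)\}$. For the total number of source tasks, we determine the exponent up to a constant factor.

### 1.1 Related Works

**Successor features in RL.** Distance-based transfer bounds appear in Barreto et al. (2017, 2018), Borsa et al. (2019) and Zhang et al. (2024). Nikulski et al. (2026) extend them to changing dynamics. Alegre et al. (2022) build libraries containing an optimal policy for every task. Such exact libraries can be exponentially large; see, for example, Yang (2026). Our lower bound for GPI holds at constant average loss and accounts for switching between policies.

The work closest in spirit is Alegre et al. (2025), who combine a smaller library with a learned meta-policy. Their general bound on its size is the size of an exact library. Ollivier (2025) also studies random Gaussian rewards, to select the best features under strong regularization.

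**Generalization across tasks.** Rimon et al. (2022) bound the number of training tasks in meta-RL by density estimation, at rates that depend on the task dimension. Letcher et al. (2026) give conditions under which Q-functions determine the dynamics. Our rule reads the source networks only at the current state and does not recover the dynamics.

**Dimension reduction in Gaussian space.** Controlling a function through a subspace that nearly contains its gradients is the idea of active subspaces (Constantine et al., 2014; Zahm et al., 2020). Our Gram–Schmidt argument is related to reduced basis analysis (Binev et al., 2011). De et al. (2024) and Nadimpalli (2026) approximate the supremum of a known Gaussian process by a shifted maximum whose size is dimension-free but exponential in the accuracy parameter. We exploit the MDP structure to get polynomial size, and we learn the approximation from random tasks.

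## 2. Preliminaries

**Markov decision process.** The environment has a standard Borel state space, $A\ge2$ actions, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. Policies may be randomized and history-dependent. All maps are measurable. We write

$$H=\frac1{1-\gamma},\qquad \kappa=\frac{\log A}{\log(1/\gamma)},\qquad p=\max\{2,\kappa\}.$$

**Successor features.** A task $w\in\mathbb R^d$ has reward $r_w(s,a)=\phi(s,a)^\top w$. We assume $|\phi|\le\phi_{\max}<\infty$, where $|\cdot|$ is the Euclidean norm. Define

$$\psi^\pi(s,a)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\,\Big|\,s_0=s,a_0=a\Big].$$

Then $Q_w^\pi=(\psi^\pi)^\top w$ and $Q_w^\star=\sup_\pi Q_w^\pi$. The state values are $V^\pi_w$ and $V_w^\star$.

**GPI.** Given policies $\pi_1,\dots,\pi_n$, GPI plays $\arg\max_a\max_i\psi^{\pi_i}(s,a)^\top w$.

**Coverage.** We use a discounted form of the coverability of Xie et al. (2023). Let $C_0,C_1,\dots$ be numbers such that, for every state $s$, there are probability measures $\nu_{s,t}$ with

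$$\mathbb P^\pi\big((s_t,a_t)\in\cdot\mid s_0=s\big)\le C_t\,\nu_{s,t}\quad\text{for all }\pi.$$

For $q\ge2$, put $\Lambda_q=\sum_{t\ge0}\gamma^tC_t^{1/q}$. Comparison with the uniform policy shows that $C_t=A^{t+1}$ is always valid. In every MDP we may therefore take

$$\Lambda_q=\frac{A^{1/q}}{1-\gamma^{1-\kappa/q}}\qquad(q>\kappa).\tag{1}$$

An MDP has *density bound $B$* if $P(\cdot\mid s,a)\le B\mu$ for one probability measure $\mu$ and all $(s,a)$. In that case $C_t=AB$ is valid, which gives $\Lambda_2=H\sqrt{AB}$.

## 3. Problem Formulation and Algorithm

**Problem formulation.** The source tasks $w_1,\dots,w_n$ and the target $w$ are independent draws from one distribution. A solver processes the sources in order and returns estimated SFs $\hat\psi_1,\dots,\hat\psi_n$. The agent then receives $w$ and follows a policy $\hat\pi$, without training on the target. Its loss is

$$\mathcal E=\sup_s\ \mathbb E\big[V_w^\star(s)-V_w^{\hat\pi}(s)\big].$$

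Expectations, and the norms $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, are over the tasks and the solver's randomness.

### 3.1 Stacked Generalized Policy Improvement

The first $m$ sources form a *library*. For any task $w'$, the library gives the vector of values

$$x_{s,a}(w')=\big(\hat\psi_1(s,a)^\top w',\dots,\hat\psi_m(s,a)^\top w'\big).$$

GPI predicts $Q^\star_{w'}(s,a)$ by the largest entry of this vector. We instead learn the prediction from the remaining $N=n-m$ sources, as in stacked generalization (Wolpert, 1992).

> **Algorithm 1: Stacked GPI**
>
> **Input:** sizes $m,N$, exponent $q$, aggregator class $\mathcal F$, tolerance $\delta$.
>
> 1. Solve the source tasks and store $\hat\psi_1,\dots,\hat\psi_n$.
> 2. At a visited state $s$, for each action $a$, choose $\hat F_{s,a}\in\mathcal F$ within $\delta$ of the infimum of
> $$\Big(\frac1N\sum_{j=m+1}^{n}\big|F(x_{s,a}(w_j))-\hat\psi_j(s,a)^\top w_j\big|^q\Big)^{1/q}.$$
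> 3. Play $\arg\max_a\hat F_{s,a}(x_{s,a}(w))$.

**Aggregator classes.** For inputs in $\mathbb R^k$ and a level $R\ge1$, let $\mathcal L$ consist of the units $x\mapsto\mathrm{clip}_R(u^\top x+b)$. Here $\mathrm{clip}_R$ is the projection onto $[-R,R]$. We use two classes.

- The class $\mathcal G_h$ consists of depth-$h$ networks of any width, with averaging and max-pooling layers:
$$\mathcal G_0=\{0\},\qquad \mathcal G_{t+1}=\mathrm{conv}\big\{\ell+\gamma\max\{g_1,\dots,g_A\}:\ \ell\in\mathcal L,\ g_1,\dots,g_A\in\mathcal G_t\big\}.$$
- Take an MDP with $M+1$ states, $A$ actions and discount $\gamma$. Let its transitions be fixed and each of its rewards be a unit in $\mathcal L$. Its optimal Q-value at a chosen pair is then a function of $x$. The class $\mathcal M_M$ is the convex hull of these functions.

Both classes are bounded by $RH$. To make step 2 measurable, we take the first admissible function in an enumeration of those with rational parameters.

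## 4. Theoretical Results

### 4.1 Summary of Major Theoretical Findings

Table 1 gives the worst-case number of source tasks when $\gamma$, $A$ and a sufficiently small target loss are fixed.

*Table 1: Dependence on the feature dimension.*

| Transfer rule | Gaussian tasks | Any task distribution with bounded rewards |
|---|---|---|
| GPI with the best library | $e^{\Omega(d)}$ | $e^{\Omega(d)}$ |
| Best rule using source Q-values | $\Theta(d)$ | $\Theta(d)$ |
| Best rule using source SFs | $\Theta(1)$ | $\Theta(d)$ |

**(T1) The values of a few source policies determine the optimal value of a new task** up to a small error, even when all of these policies are poor on that task (Theorem 1).

**(T2) This relation can be learned without any dependence on the dimension** (Theorem 2). For general task distributions, a linear dependence suffices (Theorem 3).

**(T3) Each ingredient is needed.** Dimension-free transfer fails if we keep the maximum, discard the SFs, or allow all task distributions with bounded rewards (Theorems 4 and 5). In general MDPs, the horizon must enter the exponent (Theorem 6).

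### 4.2 Assumptions

**Assumption 1 (Gaussian tasks).** The tasks have law $\mathcal N(\bar w,\Sigma)$, and $\mathbb E\,r_w(s,a)^2\le1$ for all $(s,a)$.

The second condition only fixes the unit of reward. The learner need not know $\bar w$ or $\Sigma$, and no eigenvalue decay is required. The basic example is $w\sim\mathcal N(0,I_d)$ with $|\phi|\le1$.

**Assumption 2 (Source accuracy).** For each $i$ there is a policy $\pi_i$ such that $(\pi_i,\hat\psi_i)$ depends only on $w_1,\dots,w_i$ and on randomness independent of the tasks. At every $(s,a)$,

$$\|Q^\star_{w_i}-Q^{\pi_i}_{w_i}\|_q\le\varepsilon_0,\qquad \|Q^\star_{w_i}-\hat\psi_i^\top w_i\|_q\le\varepsilon_0,\qquad \|(\hat\psi_i-\psi^{\pi_i})^\top w\|_q\le\varepsilon_0 .$$

This assumption defines the training error $\varepsilon_0$ on the scale of values. It places no restriction on the architecture. It allows the solver to reuse earlier tasks, as SF-DQN does.

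### 4.3 Main Theoretical Findings

#### 4.3.1 Dimension-free transfer

The first theorem shows that a good aggregator exists.

**Theorem 1 (A small library suffices).** *Let $q\ge2$ and suppose Assumptions 1 and 2 hold. Let $F_{s,a}(x)$ be the conditional expectation of $Q^\star_w(s,a)$ given the library and $x_{s,a}(w)=x$. Then, for every $(s,a)$,*

$$\big\|Q^\star_w(s,a)-F_{s,a}(x_{s,a}(w))\big\|_q\le3\sqrt q\,\big(\Lambda_q\,m^{-1/q}+3\varepsilon_0\big).\tag{2}$$

*The corresponding greedy policy has loss at most $2A^{1/q}\Lambda_q$ times the right side. In particular, if $\varepsilon_0=0$ and $m\ge8$, then in every MDP*

$$\mathcal E\le C_{\gamma,A}\,m^{-1/p}\log^2m.\tag{3}$$

The second theorem, our main result, shows that it can be learned.

**Theorem 2 (Transfer via stacked GPI).** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1/2)$.*

*(a) Let $q\ge2$ and $q>\kappa$. There are a constant $C=C(\gamma,A,q)$ and a choice of parameters, depending only on $\gamma,A,q,\varepsilon$, such that in every MDP Algorithm 1 with $\mathcal F=\mathcal G_h$ satisfies*

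$$\mathcal E\le\varepsilon+C\varepsilon_0\qquad\text{with}\qquad n\le C\,\varepsilon^{-(5q-2)}\log^C(2/\varepsilon).$$

*(b) Let $q=2$ and suppose the MDP has density bound $B$. There are an absolute constant $C$ and a choice of parameters, depending only on $\gamma,A,B,\varepsilon$, such that Algorithm 1 with $\mathcal F=\mathcal M_M$ satisfies*

$$\mathcal E\le\varepsilon+CA\sqrt B\,H\,\varepsilon_0\qquad\text{with}\qquad n\le(ABH/\varepsilon)^C.$$

**Remark 1 (What is counted).** Neither bound on $n$ involves $d$, the number of states, $\phi_{\max}$ or any distance between tasks. The cost of solving one source task may still depend on these quantities. Step 2 uses only an $N\times m$ table and $N$ labels. It is a nonconvex fit, however, and we do not claim that it can be solved in time polynomial in $1/\varepsilon$.

#### 4.3.2 Transfer with Q-values and with general task distributions

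Consider the variant of Algorithm 1 with no library and with input $x_{s,a}(w')=w'$. Restrict its units to $|u|\le\phi_{\max}$ and $b=0$. This variant uses only the source Q-values, so it also applies to DQN.

**Theorem 3 (Linearly many tasks suffice).** *Suppose that either Assumption 1 holds, or the task distribution is arbitrary and $\sup_{s,a}|r_w(s,a)|\le1$ almost surely. Let $q\ge2$, $q>\kappa$ and $\varepsilon\in(0,1/2)$, and suppose the second inequality in Assumption 2 holds. For some $C=C(\gamma,A,q)$, the variant achieves $\mathcal E\le\varepsilon+C\varepsilon_0$ with*

$$n\le C\,D\,\varepsilon^{-(4q-2)}\log^C(2/\varepsilon),\qquad D=1+\min\{d,\ \phi_{\max}^2\,\mathbb E|w|^2\}.$$

**Remark 2 (Norm-bounded tasks).** If $\phi_{\max}$ and $|w|$ are both at most one, Theorem 3 is dimension-free for every task distribution. For isotropic tasks that normalization makes each reward of order $d^{-1/2}$ or less. Assumption 1 allows rewards of order one.

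#### 4.3.3 Lower bounds

**Theorem 4 (Transfer via GPI).** *For every $d\ge2$, there is an MDP with $d+1$ states, density bound $2$ and $|\phi|\le1$ with the following property. Let $w\sim\mathcal N(0,I_d)$. For any $1\le n\le\frac14e^{(d-1)/50}$ policies chosen independently of $w$, GPI with exact SFs has $\mathcal E\ge\gamma/120$.*

The remaining bounds apply to all transfer rules with a given interface. An *SF agent* knows the task distribution, the source tasks and the target, but not the MDP. At each visited state $s$ it observes $\phi(s,a)$ and $\psi^{\pi_i}(s,a)$ for all $a$ and $i$, where $\pi_i$ is an optimal policy for $w_i$ supplied by the solver. A *value agent* observes $Q^\star_{w_i}(s,a)$ in place of $\psi^{\pi_i}(s,a)$. Both may use unlimited computation.

**Theorem 5 (Linear lower bounds).**

*(a) Let the tasks be $\mathcal N(0,I_d)$ and $n\le d/4$. Every value agent has $\mathcal E\ge\gamma/3$ in some four-state MDP with $|\phi|\le1$.*

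*(b) Let the tasks be uniform on the coordinate vectors and $n\le d/2$. Every SF agent has $\mathcal E\ge\gamma/4$ for some MDP with $|r_w|\le1$ and some optimal source policies.*

**Theorem 6 (Lower bounds on the exponents).** *There is $c=c(\gamma,A)>0$ such that the following hold, with standard Gaussian tasks, $|\phi|\le1$, exact sources and a suitable dimension $d$.*

*(a) For every $n\ge1$, every SF agent has $\mathcal E\ge c\,n^{-1/\kappa}/\sqrt{\log(2n)}$ in some MDP.*

*(b) For every $m\ge1$, there is an MDP in which every policy whose first action depends on $w$ only through the vectors $x_{s_0,a}(w)$ has $\mathcal E\ge c\,m^{-1/p}/\sqrt{\log(2m)}$. This holds even if the policy is designed with knowledge of the MDP.*

**Remark 3 (Tightness).** Part (b) matches (3) up to logarithms, so the library rate changes regime at $\gamma\sqrt A=1$. When $\kappa\ge2$, the optimal exponent of $1/\varepsilon$ in the total number of tasks lies between $\kappa$ and $5\kappa-2$. When $\kappa<2$ our exponent is $8$, and the constant-factor optimality is claimed only for $\kappa$ bounded away from zero, for instance for $\gamma\ge1/2$. We do not determine the exact exponent.

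**Remark 4 (The interface).** The two agent types contain the zero-shot SF and DQN rules of Zhang et al. (2024), as well as our algorithms. Theorems 5 and 6(a) do not cover an agent that can simulate or inspect the successors of its current state, since such an agent can plan.

### 4.4 Technical Challenges, and Comparison with Existing Works

**Beyond task similarity.** The function $w\mapsto Q^\star_w(s,a)$ is convex, and optimal SFs are its subgradients. GPI approximates it by a maximum of tangent planes. In high dimension all these planes can lie far below the function at a new point. GPI then underestimates the value of being able to adapt later.

Our analysis uses only the *span* of the source SFs. Lemma 3 shows that many orthogonal tasks cannot all have large value at one state. Each source SF that leaves the current span produces one more such task, so this can happen only rarely.

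**Beyond exact gradients.** The SF of a near-optimal policy need not be close to the gradient, and sequential training makes the SFs dependent. The usual active subspace argument therefore does not apply directly. We apply it to a penalized value function, which charges each policy for the distance of its SF from the span.

**Beyond nonparametric rates.** Learning a general Lipschitz function of $m$ inputs would take exponentially many tasks in $m$. Here the unobserved part of a Gaussian task acts as an independent reward offset. The ideal aggregator is therefore a mixture of optimal value functions with affine rewards, and taking mixtures does not increase Gaussian complexity.

## 5. Conclusions

For Gaussian task families, successor features permit near-optimal zero-shot transfer from a number of source tasks that is independent of the feature dimension. Rules based on Q-values at the visited states cannot do this, and neither can GPI. The results are statistical, and we report no experiments. Open problems include the exact exponent for the total number of tasks, an efficient method for fitting the aggregator, and a characterization of the task distributions that allow dimension-free transfer.

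## References

- Alegre, Bazzan, da Silva (2022). Optimistic linear support and successor features as a basis for optimal policy transfer. ICML.
- Alegre, Bazzan, Barreto, da Silva (2025). Constructing an optimal behavior basis for the option keyboard. NeurIPS.
- Barreto et al. (2017). Successor features for transfer in reinforcement learning. NeurIPS.
- Barreto et al. (2018). Transfer in deep reinforcement learning using successor features and generalised policy improvement. ICML.
- Bartlett, Mendelson (2002). Rademacher and Gaussian complexities: risk bounds and structural results. JMLR.
- Binev et al. (2011). Convergence rates for greedy algorithms in reduced basis methods. SIAM J. Math. Anal.
- Borsa et al. (2019). Universal successor features approximators. ICLR.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities*. Oxford University Press.
- Constantine, Dow, Wang (2014). Active subspace methods in theory and practice. SIAM J. Sci. Comput.
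- Dayan (1993). Improving generalization for temporal difference learning: the successor representation. Neural Computation.
- De, Nadimpalli, O'Donnell, Servedio (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A.
- Letcher et al. (2026). Inverting the Bellman equation: from Q-values to world models. arXiv:2606.21173.
- Nadimpalli (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.
- Nikulski et al. (2026). Robust successor features. arXiv:2609.31016.
- Ollivier (2025). Which features are best for successor features? arXiv:2502.10790.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206.
- Rimon, Tamar, Adler (2022). Meta reinforcement learning with finite training tasks: a density estimation approach. NeurIPS.
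- Rust (1997). Using randomization to break the curse of dimensionality. Econometrica.
- Wolpert (1992). Stacked generalization. Neural Networks.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- Yang (2026). Lossless first-action menus for linear-reward planning. arXiv:2611.19795.
- Zahm, Constantine, Prieur, Marzouk (2020). Gradient-based dimension reduction of multivariate vector-valued functions. SIAM J. Sci. Comput.
- Zhang, Fernando, Liu, Murugesan, Lu, Chen, Chen, Wang (2024). SF-DQN: provable knowledge transfer using successor feature for deep reinforcement learning. ICML.

# Appendix

Appendix A collects standard facts and two lemmas used throughout. Appendix B proves Theorem 1. Appendix C derives Theorems 2 and 3 from three further lemmas. Appendix D proves the lower bounds, and Appendix E proves the lemmas of Appendix C.

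## A. Notations and preliminary results

Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences. For i.i.d. inputs $x_j$ and independent standard normal variables $\zeta_j$, the Gaussian complexity of a class is

$$G_N(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\frac1N\sum_{j=1}^N\zeta_jF(x_j).$$

It is unchanged by taking the convex hull. We use the following standard facts; see Boucheron et al. (2013) and Bartlett and Mendelson (2002).

**(F1)** If $g$ is Lipschitz and $\xi$ is standard Gaussian, then $\mathrm{Var}\,g(\xi)\le\mathbb E|\nabla g(\xi)|^2$. For $q\ge2$, the inequality of Pisier (1986) gives
$$\|g(\xi)-\mathbb Eg(\xi)\|_q\le\tfrac\pi2\sqrt q\,\big\||\nabla g(\xi)|\big\|_q .$$

**(F2)** (Sudakov–Fernique.) If centered separable Gaussian processes satisfy $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

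**(F3)** (Symmetrization and contraction.) If $(x_j,y_j)$ are i.i.d., and the $y_j$ and all $F\in\mathcal F$ take values in $[-b,b]$, then
$$\mathbb E\sup_{F\in\mathcal F}\Big(\mathbb E|F(x)-y|^q-\frac1N\sum_j|F(x_j)-y_j|^q\Big)\le3q(2b)^{q-1}G_N(\mathcal F).$$

**(F4)** On $\mathbb R^k$, the class $\mathcal L$ has pseudo-dimension at most $k+1$. The covering bound of Haussler (1995) and Dudley's integral give $G_N(\mathcal L)\le CR\sqrt{k/N}$ for every input law.

**Lemma 1 (Change of measure).** *Let $\rho$ be a random function on state-action pairs, and fix an initial state $s$. There is a random variable $W$ with $\|W\|_q\le\Lambda_q\sup_{s',a'}\|\rho(s',a')\|_q$ such that, simultaneously for all policies $\pi$,*
$$\sum_{t\ge0}\gamma^t\,\mathbb E^\pi|\rho(s_t,a_t)|\le W.$$
*Here $\mathbb E^\pi$ averages only over the trajectory.*

*Proof.* By Jensen's inequality and the definition of $C_t$,
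$$\mathbb E^\pi|\rho(s_t,a_t)|\le\Big(C_t\int|\rho|^q\,d\nu_{s,t}\Big)^{1/q}.$$
Let $W$ be the discounted sum of the right sides. The bound on $\|W\|_q$ follows from Minkowski's inequality and Fubini's theorem. ∎

The lemma covers policies that depend on $\rho$, and policies whose first action is prescribed.

**Lemma 2 (Greedy policies).** *If $\|\hat Q(s,a)-Q^\star_w(s,a)\|_q\le\eta$ for all $(s,a)$, then a greedy policy for $\hat Q$ has $\mathcal E\le2A^{1/q}\Lambda_q\eta$.*

*Proof.* Put $\rho(s)=2\max_a|\hat Q(s,a)-Q_w^\star(s,a)|$, so that $\|\rho(s)\|_q\le2A^{1/q}\eta$. Telescoping the Bellman equation gives
$$V_w^\star(s)-V_w^{\hat\pi}(s)=\sum_t\gamma^t\,\mathbb E^{\hat\pi}\big[V_w^\star(s_t)-Q_w^\star(s_t,a_t)\big]\le\sum_t\gamma^t\,\mathbb E^{\hat\pi}\rho(s_t).$$
Apply Lemma 1. ∎

## B. Proof of Theorem 1

Fix $(s,a)$ and omit it from the notation. Write $w=\bar w+\Sigma^{1/2}\xi$ and $w_i=\bar w+\Sigma^{1/2}\xi_i$ with independent standard Gaussian vectors. Set
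$$v_i=\Sigma^{1/2}\psi^{\pi_i},\qquad\hat v_i=\Sigma^{1/2}\hat\psi_i,\qquad U_i=\mathrm{span}(\hat v_1,\dots,\hat v_i),\qquad U_0=\{0\}.$$
Let $J$ be uniform on $\{1,\dots,m\}$ and independent of everything else.

**Lemma 3 (New SFs stay close to the span).**
$$\|\mathrm{dist}(v_J,U_{J-1})\|_q\le\Lambda_qm^{-1/q}+2\varepsilon_0.$$

*Proof.* Given the library, $(\hat\psi_i-\psi^{\pi_i})^\top w$ has standard deviation $|\hat v_i-v_i|$. Since $q\ge2$, Assumption 2 gives $\big\||\hat v_i-v_i|\big\|_q\le\varepsilon_0$.

Apply Gram–Schmidt to $\hat v_1,\dots,\hat v_m$ to obtain $o_1,\dots,o_m$, with $o_i=0$ if $\hat v_i\in U_{i-1}$. Then $\mathrm{dist}(\hat v_i,U_{i-1})=o_i^\top\hat v_i$, and hence
$$\mathrm{dist}(v_i,U_{i-1})\le|o_i^\top v_i|+2|\hat v_i-v_i|.$$

The number $o_J^\top v_J$ is the Q-value of $\pi_J$ for the random reward $\rho=o_J^\top\Sigma^{1/2}\phi$. Assumption 1 gives $|\Sigma^{1/2}\phi|\le1$ everywhere. By Bessel's inequality and $q\ge2$, every pair $(s',a')$ satisfies
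$$\mathbb E|\rho(s',a')|^q=\frac1m\,\mathbb E\sum_{i=1}^m\big|o_i^\top\Sigma^{1/2}\phi(s',a')\big|^q\le\frac1m .$$
Lemma 1 now gives $\|o_J^\top v_J\|_q\le\Lambda_qm^{-1/q}$. ∎

*Proof of Theorem 1.* Let $\mathcal K$ be the closure of the set of pairs $\big((\psi^\pi)^\top\bar w,\ \Sigma^{1/2}\psi^\pi\big)$ over all policies. It is compact, and
$$f(\xi):=Q^\star_w=\max_{(b,v)\in\mathcal K}\ (b+v^\top\xi).$$
For a subspace $U$, define the penalized value and its deficit by
$$g_U(\xi)=\max_{(b,v)\in\mathcal K}\big(b+v^\top\xi-\mathrm{dist}(v,U)\big),\qquad\Delta_U=f-g_U\ge0 .$$

*Step 1: the deficit is small on the target.* Using $\pi_i$ as a candidate in the maximum gives
$$\Delta_{U_{i-1}}(\xi_i)\le Q^\star_{w_i}-Q^{\pi_i}_{w_i}+\mathrm{dist}(v_i,U_{i-1}).$$
The deficit does not increase when $U$ grows. Moreover, $U_{i-1}$ is independent of both $\xi$ and $\xi_i$. Assumption 2 and Lemma 3 therefore give
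$$\|\Delta_{U_m}(\xi)\|_q\le\|\Delta_{U_{J-1}}(\xi)\|_q=\|\Delta_{U_{J-1}}(\xi_J)\|_q\le\Lambda_qm^{-1/q}+3\varepsilon_0.\tag{4}$$

*Step 2: the deficit controls the gradient.* Write $g=g_{U_m}$ and $\Delta=\Delta_{U_m}$, and let $\Pi$ be the orthogonal projection onto $U_m$. The function $g$ is convex and Lipschitz. At a point where it is differentiable, every maximizer $(b,v)$ satisfies $\nabla g(\xi)=v$. Thus
$$|(I-\Pi)\nabla g(\xi)|=\mathrm{dist}(v,U_m)=b+v^\top\xi-g(\xi)\le\Delta(\xi).$$

Let $\mathbb E'$ denote expectation given the library and $\Pi\xi$. Under this conditioning, $(I-\Pi)\xi$ is standard Gaussian on $U_m^\perp$. Applying (F1) on that subspace and averaging gives
$$\|g-\mathbb E'g\|_q\le\tfrac\pi2\sqrt q\,\|\Delta\|_q.$$

*Step 3: conclusion.* Since $f=g+\Delta$,
$$\|f-\mathbb E'f\|_q\le\big(2+\tfrac\pi2\sqrt q\big)\|\Delta\|_q\le3\sqrt q\,\|\Delta\|_q.$$
The entries of $x(w)$ are $\hat\psi_i^\top\bar w+\hat v_i^\top\xi$. Given the library, $x(w)$ and $\Pi\xi$ are therefore affine functions of each other, and $\mathbb E'f=F(x(w))$. With (4), this proves (2). Lemma 2 gives the loss bound.

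For (3), choose $q$ with $1/q=(1-1/\log m)/p$. Then $p<q\le2p$ and $m^{-1/q}\le\sqrt e\,m^{-1/p}$. Also $1-\kappa/q\ge1/\log m$. Since $1-\gamma^\theta\ge\theta(1-\gamma)$ for $\theta\in[0,1]$, equation (1) gives $\Lambda_q\le\sqrt A\,H\log m$. ∎

## C. Proofs of Theorems 2 and 3

Fix $(s,a)$ and $\delta\in(0,1)$. From now on, write $f(w)=Q^\star_w(s,a)$, and let $x=x_{s,a}(w)\in\mathbb R^k$ be the aggregator's input. Put
$$\eta=\big\|f-\mathbb E[f\mid\text{library},x]\big\|_q .$$
For Theorem 2, $k=m$ and $\eta$ is bounded by (2). For Theorem 3, $x=w$ and $\eta=0$. Gaussian complexities are taken conditionally on the library.

We choose the parameters as follows.

- Under Assumption 1, let $R=1+\sqrt{4q\log(\sqrt{2q}\,\Lambda_q/\delta)}$. For rewards bounded by one, let $R=1$.
- Let $h$ be the least integer with $\gamma^hRH\le\delta$.
- For Theorem 2(b), let $M$ be the least positive integer with $CRH^2B\sqrt{\log(2AM)/M}\le\delta$, where $C$ is the constant in (6).

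Let $f^R(w)$ be the optimal Q-value at $(s,a)$ for the reward $\mathrm{clip}_R(r_w)$.

**Lemma 4 (Approximation).** *We have $\|f-f^R\|_q\le\delta$. In each setting of Theorems 2 and 3, there is $F^\circ\in\mathcal F$, random only through the library, with $\|F^\circ(x)-f^R\|_q\le\eta+4\delta$.*

**Lemma 5 (Complexity).**
$$G_N(\mathcal G_h)\le G_N(\mathcal L)\sum_{t<h}(\gamma A)^t,\qquad G_N(\mathcal M_M)\le CRH\sqrt{\frac{AM(k+M)\log(3NH)}N}.$$

**Lemma 6 (Fitting).** *Suppose that, for every library,*
$$3q(2RH)^{q-1}G_N(\mathcal F)\le\delta^q.\tag{5}$$
*Then $\|\hat F(x)-f\|_q\le\eta+2\varepsilon_0+9\delta$.*

*Proof of Theorem 2.* Take $m=\lceil(\Lambda_q/\delta)^q\rceil$. Theorem 1 gives $\eta\le3\sqrt q(\delta+3\varepsilon_0)$. The parameters do not depend on $(s,a)$. Whenever (5) holds, Lemmas 6 and 2 therefore give
$$\mathcal E\le C\sqrt q\,A^{1/q}\Lambda_q\,(\delta+\varepsilon_0).$$
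Choose $\delta$ so that its contribution to the right side equals $\varepsilon$. It remains to choose $N$.

(a) Use $\Lambda_q$ from (1). We have $\gamma A=\gamma^{1-\kappa}\le\gamma^{1-q}$, and $\gamma^{-t}\le RH/\delta$ for $t<h$. Lemma 5 and (F4) yield
$$G_N(\mathcal G_h)\le CRh\,(RH/\delta)^{q-1}\sqrt{m/N}.$$
So (5) holds once $N\ge Cq^2h^2\,m\,(2RH/\delta)^{4q-2}$. For fixed $\gamma,A,q$, the tolerance $\delta$ is proportional to $\varepsilon$ and $m=O(\varepsilon^{-q})$. Both $R$ and $h$ are $O(\log(2/\varepsilon))$. This gives the stated bound on $m+N$.

(b) Use $q=2$ and $\Lambda_2=H\sqrt{AB}$. Then $1/\delta$, $m$, $R$ and $M$ are bounded by absolute powers of $ABH/\varepsilon$. By Lemma 5, condition (5) holds once
$$N/\log(3NH)\ge C\,AM(m+M)(RH/\delta)^4.$$
This is satisfied by some $N$ polynomial in $ABH/\varepsilon$. ∎

*Proof of Theorem 3.* For the restricted units, (F2) and the Cauchy–Schwarz inequality give $G_N(\mathcal L)\le\phi_{\max}\sqrt{\mathbb E|w|^2/N}$. Together with (F4), this gives $G_N(\mathcal L)\le CR\sqrt{D/N}$. As in the proof of Theorem 2(a), condition (5) holds once $N\ge Cq^2h^2D(2RH/\delta)^{4q-2}$. Apply Lemmas 6 and 2 with $\eta=0$ and $\delta$ proportional to $\varepsilon$. ∎

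## D. Proofs of Theorems 4, 5 and 6

Each construction starts at a state $s_0$ and ends in an absorbing state. Unspecified features are zero, and $e_j$ is the $j$-th coordinate vector. The loss is always at least the expected suboptimality $V^\star_w(s_0)-Q_w^\star(s_0,a_0)$ of the first action. When the MDP is random, a lower bound on the average loss holds for at least one realization.

A *choice state* $y_j$ has feature $e_j$ under action 1 and feature $-e_j$ under every other action, and leads to the absorbing state. Thus $V^\star_w(y_j)=|w^{(j)}|$, where $w^{(j)}$ is the $j$-th coordinate of $w$.

*Proof of Theorem 4.* Let $k=d-1$. The condition on $n$ implies $k\ge70$. At $s_0$, action 1 leads to a uniformly random state among $y_1,\dots,y_k$. Every other action has feature $\gamma e_d$ and leads to the absorbing state. The density bound $2$ holds for the measure that puts half its mass on the absorbing state and half uniformly on the $y_j$.

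The optimal Q-values at $s_0$ are $\gamma Z$ and $\gamma w^{(d)}$, where $Z=\frac1k\sum_{j\le k}|w^{(j)}|$. Every policy has $\psi^\pi(s_0,1)=\gamma v$, where $v$ is supported on the first $k$ coordinates and $|v|^2\le1/k$. GPI therefore compares $Y=\max_iv_i^\top w$ with $w^{(d)}$.

The Gaussian tail bound and Chebyshev's inequality give
$$\mathbb P(Y\ge0.2)\le ne^{-k/50}\le\tfrac14,\qquad\mathbb P(Z<0.6)\le\frac{1-2/\pi}{k(\sqrt{2/\pi}-0.6)^2}\le\tfrac17.$$
Independently of $(Y,Z)$, we have $w^{(d)}\in[0.2,0.4]$ with probability at least $0.076$. When this happens together with $Y<0.2$ and $Z\ge0.6$, GPI rejects action 1 and loses at least $0.2\gamma$. Hence $\mathcal E\ge0.2\gamma\cdot0.076\cdot0.6>\gamma/120$. ∎

For $w$ uniform on $[-1,1]^d$, halve the thresholds $0.2$, $0.4$ and $0.6$, and use Hoeffding's inequality for $Y$. This gives the bounded-reward entry for GPI in Table 1.

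*Proof of Theorem 5.* (a) Draw $u$ uniformly from the unit sphere. At $s_0$, action 1 leads to a state where all actions have feature $u$. The other actions lead to a state where all actions have feature $-u$. Both states lead to the absorbing state. The optimal value has mean $\gamma\,\mathbb E|u^\top w|=\gamma\sqrt{2/\pi}$.

Let $\Pi$ project onto the span of the source tasks. At $s_0$, the source Q-values reveal only $\Pi u$. Given this information, $(I-\Pi)u$ is symmetric. The agent's expected value is therefore at most
$$\gamma\,\mathbb E|w^\top\Pi u|\le\gamma\sqrt{2/\pi}\,\sqrt{n/d}.$$
For $n\le d/4$, the loss is at least $\frac\gamma2\sqrt{2/\pi}>\gamma/3$.

(b) Draw $\theta$ uniformly from $\{1,2\}^d$. At $s_0$, action $a\in\{1,2\}$ leads to a state $(a,\sigma)$, with $\sigma$ uniform on $\{\pm1\}^d$. Further actions at $s_0$ copy action 2. At $(a,\sigma)$, action 1 has the feature with coordinates $\sigma_j\mathbf 1\{\theta_j=a\}$, and the other actions have its negative. The process is then absorbed.

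For the task $e_j$, it is optimal to play action 1 at $(a,\sigma)$ exactly when $\sigma_j=1$. Averaging over $\sigma$, the SF of this policy at $(s_0,a)$ is $\gamma\mathbf 1\{\theta_j=a\}e_j$. It reveals only $\theta_j$.

With probability at least $1-n/d\ge1/2$, the target is not a source task. The first action is then wrong with probability $1/2$, and a wrong action loses $\gamma$. ∎

*Proof of Theorem 6.* (a) Let $d=A^h$ be the least power of $A$ with $d\ge6n$, and draw $\theta$ uniformly from $\{\pm1\}^d$. At $s_0$, action 1 enters a tree labeled $+$, and the other actions enter a tree labeled $-$. Both trees are deterministic. The next $h$ actions select an index $j\le d$. The last of them has feature $\pm\theta_je_j$, with the sign of the tree, and leads to absorption. Thus
$$Q^\star_w(s_0,\pm)=\gamma^h\max_j\big(\pm\theta_jw^{(j)}\big).$$

For each source $i$, scan the coordinates in decreasing order of $|w_i^{(j)}|$. Reveal $\theta_j$ until the products $\theta_jw_i^{(j)}$ have taken both signs or no coordinate is left. This determines the source's SFs at $s_0$ and scans at most $3$ coordinates in expectation. Let $I$ be the set of all revealed coordinates. Given the tasks and everything revealed, the signs outside $I$ remain uniform.

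Let $j^\star$ be the index of the largest $|w^{(j)}|$, and let $\Gamma$ be the gap between the largest and second largest absolute values. The index $j^\star$ is uniform, and $j^\star$, $\Gamma$ and $I$ are independent. Hence $j^\star\notin I$ with probability at least $1-3n/d\ge1/2$.

The better tree has the sign of $\theta_{j^\star}w^{(j^\star)}$, and the other tree loses at least $\gamma^h\Gamma$. When $j^\star\notin I$, the agent picks the wrong tree with conditional probability $1/2$. Therefore
$$\mathcal E\ge\tfrac14\gamma^h\,\mathbb E\Gamma .$$

Given that the second largest absolute value is $t$, the largest is distributed as $|\mathcal N(0,1)|$ conditioned to exceed $t$. Its density is at most the Gaussian hazard rate at $t$, which is at most $t+1$. So $\mathbb E[\Gamma\mid t]\ge1/(2t+2)$. Jensen's inequality and $\mathbb Et\le\sqrt{2\log(2d)}$ give
$$\mathbb E\Gamma\ge\frac1{2+2\sqrt{2\log(2d)}}.$$
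Since $\gamma^h=d^{-1/\kappa}$ and $d\le6An$, part (a) follows.

(b) Suppose first that $\kappa\ge2$. Use the same MDP with $n=m$ and any fixed $\theta$. The vectors $x_{s_0,a}(w)$ depend on a set $I$ of at most $2m$ coordinates of $w$, determined by the sources. If $j^\star\notin I$, the sign of $w^{(j^\star)}$ is uniform given the sources, these vectors and all the absolute values. The preceding calculation applies unchanged.

Now suppose that $\kappa<2$, and let $d=2k$. At $s_0$, action 1 leads uniformly to $y_1,\dots,y_k$, and the other actions lead uniformly to $y_{k+1},\dots,y_{2k}$. The two optimal Q-values differ by $\gamma S/k$, where
$$S=\sum_{j\le k}\big(|w^{(j)}|-|w^{(k+j)}|\big).$$
We have $\mathbb ES=0$, $\mathbb ES^2=2k(1-2/\pi)$ and $\mathbb ES^4\le Ck^2$. Hölder's inequality gives $\mathbb E|S|\ge c_0\sqrt k$ for an absolute $c_0>0$.

Condition on the sources. The first action depends on $w$ only through a projection $\Pi w$ of rank at most $2m$. The entries of $\nabla S$ are independent uniform signs. By (F1) and Jensen's inequality,
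$$\mathbb E\big(\mathbb E[S\mid\Pi w]\big)^2\le\mathbb E|\Pi\nabla S|^2\le2m .$$

Let $\sigma=1$ if action 1 is chosen, and $\sigma=-1$ otherwise. Then
$$\mathcal E\ge\frac\gamma{2k}\,\mathbb E\big(|S|-\sigma S\big)\ge\frac\gamma{2k}\big(c_0\sqrt k-\sqrt{2m}\big).$$
Taking $k=\lceil8m/c_0^2\rceil$ gives $\mathcal E\ge c\,m^{-1/2}$. ∎

## E. Proof of lemmas in Appendix C

### E.1 Proof of Lemma 4

*Clipping.* For bounded rewards, $f=f^R$. Under Assumption 1, each reward satisfies $|r_w|\le1+|Z|$ for a standard normal $Z$. The Cauchy–Schwarz inequality gives
$$\|r_w-\mathrm{clip}_R(r_w)\|_q\le\|Z\|_{2q}\,\mathbb P(|Z|>R-1)^{1/(2q)}\le\sqrt{2q}\,e^{-(R-1)^2/(4q)}=\delta/\Lambda_q.$$
Two optimal values differ by at most the supremum, over policies, of the discounted absolute difference of the rewards. Lemma 1 gives $\|f-f^R\|_q\le\delta$.

*A simpler value function.* We next construct a deterministic function $\tilde f$ of $w$ with $\|\tilde f-f^R\|_q\le\delta$.

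For $\mathcal G_h$, let $\tilde f$ be the result at $(s,a)$ of $h$ steps of Q-value iteration from zero with the clipped rewards. Its error is at most $\gamma^hRH\le\delta$.

For $\mathcal M_M$, we use the random discretization of Rust (1997). Let $\lambda(\cdot\mid s',a')\le B$ be the transition density with respect to $\mu$. Put $y_0=s$ and draw $y_1,\dots,y_M$ independently from $\mu$. Treat these as $M+1$ distinct states, with their clipped rewards. From $(y_l,a')$, move to $y_j$, $j\ge1$, with probability proportional to $\lambda_j=\lambda(y_j\mid y_l,a')$. If all $\lambda_j$ vanish, move arbitrarily. Call this kernel $\tilde P$, and let $\tilde f$ be its optimal Q-value at $(y_0,a)$.

Fix $w$, and let $V$ be the optimal state value of the true MDP with clipped rewards, so that $|V|\le RH$. At a pair $(y_l,a')$, set
$$E=(\tilde P-P)V,\qquad Y=\frac1M\sum_j\lambda_j\big(V(y_j)-PV\big),\qquad X=\frac1M\sum_j(1-\lambda_j).$$
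Then $E=Y+XE$, so $|E|\le|Y|+2RH|X|$.

The summands of $Y$ and $X$ are bounded by $2RHB$ and $B$ respectively. Given $y_l$, those with $j\ne l$ are independent and centered. Hoeffding's inequality and a union bound over the $(M+1)A$ pairs give
$$\mathbb E\max_{l,a'}E^2\le C(RHB)^2\log(2AM)/M.$$
By contraction of the Bellman operator, $|\tilde f(w)-f^R(w)|\le H\max_{l,a'}|E|$. Averaging over $w$, some fixed choice of $y_1,\dots,y_M$ satisfies
$$\|\tilde f-f^R\|_2\le CRH^2B\sqrt{\log(2AM)/M}\le\delta.\tag{6}$$

*Averaging over the unobserved part.* Condition on the library. We can write $w=T(x)+z$, where $T$ is affine and $z$ is independent of $x$. For Theorem 2, take $T(x)=\bar w+\Sigma^{1/2}\Pi\xi$ and $z=\Sigma^{1/2}(I-\Pi)\xi$, as in Appendix B. For Theorem 3, take $T(x)=x$ and $z=0$. For fixed $z$, each clipped reward
$$x\mapsto\mathrm{clip}_R\big(\phi(s',a')^\top(T(x)+z)\big)$$
is an allowed unit.

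Take closures in $L_q$ of the law of $x$. A closed convex set of uniformly bounded functions contains every mixture of its members, because averages of independent draws converge to the mixture.

For fixed $z$, the function $x\mapsto\tilde f(T(x)+z)$ lies in the closure $\overline{\mathcal F}$. For $\mathcal M_M$, this holds by definition. For $\mathcal G_h$, it follows by induction from the recursion
$$Q_{t+1}(s',a')=\mathbb E_{s''\sim P(\cdot\mid s',a')}\Big[\mathrm{clip}_R\big(r_w(s',a')\big)+\gamma\max_{a''}Q_t(s'',a'')\Big],$$
the mixture property, and the continuity of a finite maximum in $L_q$.

Mixing over $z$ shows that $\mathbb E[\tilde f\mid\text{library},x]\in\overline{\mathcal F}$. Choose $F^\circ\in\mathcal F$ within $\delta$ of this function. Conditional expectation is a contraction in $L_q$, and $\|f-\tilde f\|_q\le2\delta$. Hence $\|F^\circ(x)-f\|_q\le\eta+3\delta$, which proves the lemma. ∎

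### E.2 Proof of Lemma 5

*The class $\mathcal G_h$.* We peel off one layer at a time, in the manner of Bartlett and Mendelson (2002). For vectors $y,y'\in\mathbb R^A$,
$$|\max_ay_a-\max_ay'_a|^2\le\sum_a|y_a-y'_a|^2.$$
By (F2), for any fixed inputs and independent standard normal variables $\zeta_{j,a}$,
$$\mathbb E\sup_{g_1,\dots,g_A\in\mathcal G_t}\sum_j\zeta_j\max_ag_a(x_j)\le\mathbb E\sup_{g_1,\dots,g_A\in\mathcal G_t}\sum_{j,a}\zeta_{j,a}\,g_a(x_j).$$
The right side splits into $A$ equal terms. Therefore $G_N(\mathcal G_{t+1})\le G_N(\mathcal L)+\gamma A\,G_N(\mathcal G_t)$, which proves the first bound.

*The class $\mathcal M_M$.* It suffices to cover the class before the convex hull is taken. Fix the $N$ inputs.

Round each reward down to a multiple of $R/N$. The rounded values of one unit are determined by the signs of at most $N(2N+1)$ affine functions of its $k+1$ parameters. There are thus at most $(CN^2)^{k+1}$ possibilities for each unit.

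Replace each transition row by a point of a $1/(NH)$-net of the simplex in $\ell_1$. Such a net needs at most $(3NH)^{M+1}$ points.

Each of these two replacements changes optimal Q-values by at most $RH/N$. We obtain a sup-norm cover of radius $2RH/N$ by vectors in $[-RH,RH]^N$. The logarithm of its size is $L\le CAM(k+M)\log(3NH)$. The bound on the expected maximum of finitely many Gaussian variables gives
$$G_N(\mathcal M_M)\le2RH/N+RH\sqrt{2L/N}.\qquad∎$$

### E.3 Proof of Lemma 6

Let $\|\cdot\|_{(N)}$ be the empirical $L_q$ norm over the fitting tasks, and let $y_j=\hat\psi_j(s,a)^\top w_j$ be their labels. The approximate optimality of $\hat F$ and the triangle inequality give
$$\|\hat F-f^R\|_{(N)}\le\|F^\circ-f^R\|_{(N)}+2\|y-f^R\|_{(N)}+\delta.$$

Given the library, the pairs $(x(w_j),f^R(w_j))$ for $j>m$ are i.i.d. copies of $(x(w),f^R(w))$. Take $L_q$ norms in the last display. Lemma 4 and Assumption 2 bound the right side by
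$$(\eta+4\delta)+2(\varepsilon_0+\delta)+\delta.$$
This step does not require the label errors to be independent.

Now apply (F3) conditionally on the library, with the labels $f^R(w_j)$ and $b=RH$. Since $w$ is independent of all the training data, condition (5) gives
$$\|\hat F(x)-f^R\|_q^q\le(\eta+2\varepsilon_0+7\delta)^q+\delta^q.$$
Taking $q$-th roots and adding $\|f-f^R\|_q\le\delta$ completes the proof. ∎
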